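# TWO-LEVEL PLANNING IN A POLYNOMIAL NUMBER OF PHASES

Claude

*Autonomous unpublished manuscript*

A linear program is divided among $n$ sectors that share $m$ constraints. In each phase a centre sends down a feasible allocation, and every sector reports its optimum and the shadow prices of its allocation. Kornai and Lipták proved that if the program is solvable and the associated game is regular, this exchange approaches the optimum to any given accuracy.

Under the same two assumptions we give a rule for the centre that reaches the *exact* optimum, and proves it optimal, in at most $1200(d+3)\sum_i p_i^3$ phases. Here $d\leqslant (n-1)m$ is the dimension of the set of allocations, and $p_i$ bounds the numbers of activities and constraints of sector $i$. The coefficients may be arbitrary real numbers, and the bound does not depend on them. Reports are assumed exact, and only phases are counted: the centre's own computations are not claimed to be polynomial.

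The first part of the paper proves this for the general model. The second part constructs a model with two sectors of size at most $p$ and one common resource, in which every procedure based on these reports, even a randomized one, needs on the order of $p^3$ phases. For two sectors and one resource the worst-case number of phases is therefore determined up to a constant factor.

## INTRODUCTION

KORNAI AND LIPTÁK **[13]** proposed that a large linear program be solved by a dialogue. The centre proposes quantities, the sectors answer with prices, and the technical data stay in the sectors. Their main result, Theorem 3 of **[13]**, says that fictitious play turns this dialogue into a $\delta$-optimal plan for every $\delta>0$. It adds that the sectors' prices become equal in the limit if the optimal sector strategy is unique. It leaves open how long the dialogue must last.

Later work bears on this question in three ways. The first concerns fictitious play itself. Robinson's proof **[18]** gives a rate whose exponent deteriorates with the number of pure strategies **[20]**. The examples of Daskalakis and Pan **[6]**, Wang **[23]**, and Abernethy, Lazarsfeld and Wibisono **[1]** show that no exponent serves for all matrix games.

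The second is to let the centre keep all past reports as constraints, as in the methods of Benders **[3]** and ten Kate **[22]**. With basic solutions as reports, these methods end at the exact optimum. Their general bound, however, is the number of basic solutions, which is exponential in the size of a sector.

The third is to choose the trial allocations by a cutting-plane method. The number of reports then grows with $\log(1/\delta)$; Dong, Jiang, Lee, Padmanabhan and Ye **[7]** obtain a factor nearly linear in the total dimension. Exact solutions follow from the work of Grötschel, Lovász and Schrijver **[10]**, Jiang **[12]**, and Dadush, Végh and Zambelli **[5]**. Those bounds contain the encoding length of rational data or a condition number, and so are unbounded over programs of a fixed size.

We show that a polynomial in the size alone suffices. To our knowledge this is the first such bound. The messages are those of **[13]**, but fictitious play is replaced by another rule. For each sector the centre keeps a finite *committee* of hypothetical sectors, and it plans with the price systems that most members share. Either the reports confirm the plan, or they contradict half of some committee. There is a continuum of hypotheses, so progress cannot be measured by counting them. We measure it by the dimension of a space of polynomials on the hypotheses that remain.

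Several of the tools are borrowed. Majority voting is the halving method of learning theory **[15]**, and the learnability of sets defined by equations is familiar from model theory **[4]**. The dimension count adapts that of Rónyai, Babai and Ganapathy **[19]**. Warren's theorem **[24]** is used as by Goldberg and Jerrum **[8]**. The lower bound starts from the nested intervals of Nemirovski and Yudin **[17]**. It stores many digits in one coefficient, as in **[2]**, and recovers them through a plane projection of a cube, in the spirit of Goldfarb **[9]**. Letting distant parts of a polygon share constraints is an idea found in Shitov **[21]** and in Kwan, Sauermann and Zhao **[14]**.

Section 1.1 states the problem, Section 1.2 introduces the committees, and Section 1.3 gives the procedure and the upper bound. Section 1.4 adds some comments. Sections 2.1 and 2.2 prove the lower bound, and Section 2.3 discusses its meaning.

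## 1. THE GENERAL MODEL

### 1.1. *The two-level problem and its exact termination*

The *over-all central information (OCI) problem* is

$$(1.1)\qquad \sum_{i=1}^n A_ix_i\leqslant b,\qquad A_i^0x_i\leqslant b_i^0,\quad x_i\geqslant 0\quad(i=1,\ldots,n),\qquad \sum_{i=1}^n c_i'x_i\to\max!$$

The first group consists of $m\geqslant1$ *common* constraints. The others are *special* to a sector and may be absent. We assume that (1.1) is solvable, with optimum $\Phi$. The *size* $p_i$ of sector $i$ is the larger of its number of activities and its number of constraints, counting the $m$ common ones and its own special ones.

Under an allocation $u_i\in\mathbb R^m$ the sector optimum is

$$(1.2)\qquad \varphi_i(u_i)=\max\{c_i'x_i: A_ix_i\leqslant u_i,\ A_i^0x_i\leqslant b_i^0,\ x_i\geqslant0\}.$$

The allocation is *evaluable* if this problem is solvable. A *central program* is a vector $u=(u_1,\ldots,u_n)$ with $\sum u_i=b$. We also write $\varphi_i(u)$ for $\varphi_i(u_i)$, and put $\varphi=\sum\varphi_i$.

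As in **[13]**, the centre is given a polyhedron $\mathscr U$ of evaluable central programs such that every feasible program of (1.1) is feasible under some $u\in\mathscr U$. Hence $\max_{\mathscr U}\varphi=\Phi$. Let $d=\dim\mathscr U$.

A feasible solution $(y_i,y_i^0)$ of the dual of (1.2) defines the affine function

$$(1.3)\qquad u\mapsto y_i'u_i+y_i^{0\prime}b_i^0,$$

which is at least $\varphi_i$ at every evaluable allocation. A *sector strategy* $v$ is a choice of one such solution in every sector. Its payoff $v(u)$ is the sum of the functions (1.3). The game is *regular* if every payoff is bounded above on $\mathscr U$. We assume regularity, as does Theorem 3 of **[13]**.

In one *phase* the centre sends down some $u\in\mathscr U$. Each sector picks any optimal dual solution and reports $y_i$ and $\varphi_i(u)$. These determine the function (1.3), which we call the *report*. The centre knows only $\mathscr U$ and the reports; it does not know the sizes $p_i$.

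Write $\mathscr U=\mathscr P+\mathscr C$, where $\mathscr P$ is a polytope and $\mathscr C$ is a cone. By regularity no payoff increases along a direction of $\mathscr C$. The centre may therefore confine itself to $\mathscr P$. It reaches *exact termination* when it holds a program $\hat u\in\mathscr P$ and a convex combination $v$ of the sector strategies of past phases such that

$$(1.4)\qquad v(u)\leqslant\varphi(\hat u)\qquad\text{for all }u\in\mathscr P .$$

In that case $\Phi\leqslant\max_{\mathscr U}v=\max_{\mathscr P}v\leqslant\varphi(\hat u)\leqslant\Phi$, so $\hat u$ and $v$ are both optimal. This is the termination criterion of **[13]** with $\delta=0$.

### 1.2. *The replacement of a sector by a committee*

Fix a sector $i$ and a guess $p\geqslant m$ of its size. A *hypothesis* is a list $\theta\in\mathbb R^\nu$ of the coefficients of a problem (1.2) with $p$ activities and $p$ constraints. Thus $2\leqslant\nu\leqslant3p^2$. If $p\geqslant p_i$, the actual sector, padded with zero rows and columns, is a hypothesis. We call it the *true* one.

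The dual polyhedron of a hypothesis lies in the nonnegative orthant of $\mathbb R^p$ and is defined by $2p$ inequalities. The functions (1.3) given by its extreme points are the *pieces* of the hypothesis. We regard pieces as functions on $\mathscr P$, identifying those that agree there. By duality, $\varphi_i$ is the minimum of the pieces of the true hypothesis.

For a set $B$ of $p$ of the dual inequalities, Cramer's rule gives the basic solution $N_B(\theta)/D_B(\theta)$ whenever $D_B(\theta)\neq0$. Here $D_B$ and the components of $N_B$ are polynomials of degree at most $p$. The *type* of $\theta$ is the collection of those $B$ whose basic solution exists and is feasible. It is determined by the signs of $s=(2p+1)\binom{2p}{p}$ polynomials of degree at most $p+1$: for each $B$, the determinant $D_B$ and the $2p$ slacks multiplied by $D_B$.

We use the following form of Warren's theorem **[16**, Theorem 6.2.1**]**. If $s\geqslant\nu\geqslant2$, then $s$ real polynomials of degree at most $\Delta_0$ in $\nu$ variables take at most $(50\Delta_0s/\nu)^\nu$ sign patterns in $\{-,0,+\}^s$. Consequently

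$$(1.5)\qquad \text{the number of types is at most }\ \bigl(50(p+1)(2p+1)4^p\bigr)^\nu .$$

Put $\Delta=(p+1)4^p$. For $k\geqslant0$ let $\mathscr R_k$ be the linear space of functions on $\mathbb R^\nu$ that agree, on the hypotheses of each type, with a polynomial of degree at most $k\Delta$. The polynomial may depend on the type. For a set $\Theta$ of hypotheses, let $h_k(\Theta)$ be the dimension of the space of restrictions of these functions to $\Theta$. It is nondecreasing in $k$ and in $\Theta$, and it is at least 1 unless $\Theta$ is empty.

For $u\in\mathscr P$ and real $\alpha$, let

$$(1.6)\qquad \mathscr Z(u,\alpha)=\{\theta:\text{some piece of }\theta\text{ takes the value }\alpha\text{ at }u\}.$$

This is the zero set of a function in $\mathscr R_1$. Indeed, on each type take the product, over the sets $B$ of that type, of the polynomials

$$N_B(\theta)'\begin{bmatrix}u_i\\ b^0(\theta)\end{bmatrix}-\alpha D_B(\theta),$$

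where $b^0(\theta)$ denotes the special bounds of $\theta$. There are at most $4^p$ factors, each of degree at most $p+1$.

Let $k\geqslant1$ and $\Theta\neq\emptyset$. A *committee* for $(\Theta,k)$ is a set $\mathscr K\subset\Theta$ of $h_{k-1}(\Theta)$ hypotheses on which functions of $\mathscr R_{k-1}$ can take arbitrary values. One exists, because the evaluations at points of $\Theta$ span the dual of the space of restrictions, and a basis can be chosen among them.

LEMMA 1: *Let $\mathscr Z$ be a set of the form (1.6), and let $\Theta'$ be either $\Theta\cap\mathscr Z$ or $\Theta\setminus\mathscr Z$. If $\Theta'$ contains at most half of a committee for $(\Theta,k)$, then*

$$(1.7)\qquad h_{k-1}(\Theta')\leqslant\tfrac23\,h_k(\Theta).$$

PROOF: Let $F\in\mathscr R_1$ have zero set $\mathscr Z$. Consider the linear map that restricts functions of $\mathscr R_k$ from $\Theta$ to $\Theta\cap\mathscr Z$. Its image has dimension at least $h_{k-1}(\Theta\cap\mathscr Z)$. Its kernel contains the products $FG$ with $G\in\mathscr R_{k-1}$. Such a product vanishes on $\Theta$ exactly when $G$ vanishes on $\Theta\setminus\mathscr Z$, so the products form a space of dimension $h_{k-1}(\Theta\setminus\mathscr Z)$. Hence

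$$h_{k-1}(\Theta')+h_{k-1}(\Theta\setminus\Theta')\leqslant h_k(\Theta).$$

At least half of the committee lies in $\Theta\setminus\Theta'$. Therefore

$$h_{k-1}(\Theta\setminus\Theta')\geqslant\tfrac12h_{k-1}(\Theta)\geqslant\tfrac12h_{k-1}(\Theta'),$$

and (1.7) follows. ∎

For every sector the centre keeps a guess $p$, a set $\Theta$, a counter $k$ and a committee for $(\Theta,k)$. Initially $p=m$, $\Theta=\mathbb R^\nu$ and $k=125p^3$.

A *majority piece* is a function that is a piece of more than half of the committee's members. The *forecast* $\psi_i$ is the minimum of the majority pieces, or $+\infty$ if there are none.

A program $u$ is *generic* if it lies in the relative interior of $\mathscr P$ and, in every sector, distinct pieces occurring in the committee take distinct values at $u$. There are finitely many such pieces, so generic programs are dense in $\mathscr P$.

Suppose that the centre has learnt $\varphi_i(u)$. It can make a *correction* of sector $i$ in two cases.

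*Case 1: $\varphi_i(u)>\psi_i(u)$.* Replace $\Theta$ by $\Theta\setminus\mathscr Z(u,\psi_i(u))$.

*Case 2: $\varphi_i(u)<\psi_i(u)$ and $u$ is generic.* Replace $\Theta$ by $\Theta\cap\mathscr Z(u,\varphi_i(u))$.

In either case $k$ is lowered by one. If $\Theta$ has become empty, $p$ is doubled, and $\Theta$ and $k$ are given their initial values for the new $p$. A new committee is then chosen.

LEMMA 2: *Sector $i$ undergoes at most $1143\,p_i^3$ corrections.*

PROOF: (1) Each correction retains at most half of the committee. In Case 1 a majority piece takes the value $\psi_i(u)$ at $u$, and every member having that piece is removed. In Case 2, by genericity, at most one piece occurring in the committee takes the value $\varphi_i(u)$ at $u$. This value is below $\psi_i(u)$, so that piece is not a majority piece. Only the members having it are retained. Thus Lemma 1 applies to every correction.

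(2) Put $T=125p^3$. We use (1.5) and the inequalities $p+1\leqslant2^p$, $2p+1\leqslant3^p$, $p^3\leqslant4^p$. They give

$$h_T(\mathbb R^\nu)\leqslant\bigl(50\cdot24^p\bigr)^\nu(T\Delta+1)^\nu\leqslant\bigl(6300\cdot768^p\bigr)^\nu\leqslant \exp(48p^3)<(3/2)^T .$$

After $T$ corrections with the same guess we would have $h_0(\Theta)<1$. So $\Theta$ becomes empty after at most $T$ corrections. In particular, $k\geqslant1$ whenever a committee is needed.

(3) If $p\geqslant p_i$, the true hypothesis is never removed. All its pieces are at least $\varphi_i(u)$ at $u$, so it survives Case 1. One of them equals $\varphi_i(u)$ there, so it survives Case 2. The guess therefore stays below $2p_i$, and the number of corrections is at most

$$125(2p_i)^3\left(1+\tfrac18+\tfrac1{64}+\ldots\right)<1143\,p_i^3 .\qquad ∎$$

### 1.3. *The process of iteration*

The procedure runs in *cycles*, during each of which the committees are fixed. If some forecast is $+\infty$, the cycle consists of sending down a generic program and correcting that sector by Case 2. Otherwise it has three steps.

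*Step I (planning with the forecasts).* The centre finds a maximizer $\hat u$ of $\psi=\sum\psi_i$ on $\mathscr P$.

At a generic program $w$, every sector has a unique smallest majority piece. Let $\ell_w$ be the sum of these pieces. There are finitely many functions $\ell_w$, each is at least $\psi$, and $\ell_w(w)=\psi(w)$. By density and continuity, $\psi=\min_w\ell_w$ on all of $\mathscr P$.

Hence $\psi(\hat u)$ is the maximum of $\tau$ subject to $u\in\mathscr P$ and $\tau\leqslant\ell_w(u)$ for all generic $w$. In affine coordinates on $\mathscr P$, this linear program has at most $d+1$ variables. A basic optimal solution of its dual supplies generic programs $w_1,\ldots,w_L$ with $L\leqslant d+1$, and nonnegative weights $\alpha_l$ of sum 1, such that

$$(1.8)\qquad \sum_{l=1}^L\alpha_l\,\ell_{w_l}(u)\leqslant\psi(\hat u)\qquad\text{for all }u\in\mathscr P .$$

*Step II (evaluation in the sectors).* The programs $\hat u,w_1,\ldots,w_L$ are sent down. This takes at most $d+2$ phases.

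*Step III (comparison).* There are three possibilities.

(a) At one of these programs some sector's optimum exceeds its forecast. That sector is corrected by Case 1.

(b) Possibility (a) does not occur, but one of the reports, say a report $\pi$ of sector $i$, is below $\psi_i$ somewhere in $\mathscr P$. The set where this happens is open in $\mathscr P$, so it contains a generic program $w$. The centre sends down $w$. Since $\varphi_i(w)\leqslant\pi(w)<\psi_i(w)$, the sector is corrected by Case 2.

(c) Neither occurs. The procedure stops.

We check that (c) is exact termination. In this case every report is at least the corresponding forecast throughout $\mathscr P$, and equals it at the program sent down. In particular $\varphi(\hat u)=\psi(\hat u)$.

Near $w_l$, the forecast $\psi_i$ coincides with a single piece. The report at $w_l$ minus this piece is an affine function that is nonnegative near $w_l$ and zero at $w_l$. Since $w_l$ is in the relative interior of $\mathscr P$, the difference vanishes on $\mathscr P$. The sector strategy $v_l$ chosen at $w_l$ therefore has payoff $\ell_{w_l}$ on $\mathscr P$. By (1.8), the strategy $v=\sum\alpha_lv_l$ satisfies (1.4).

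Each cycle takes at most $d+3$ phases, and each cycle but the last ends in a correction. By Lemma 2 there are at most $1+1143\sum p_i^3$ cycles.

Finally, an optimal dual solution of (1.1) gives a sector strategy with equal components $y_i$ and constant payoff $\Phi$. If the optimal sector strategy is unique, it must be this one. We have proved the following.

THEOREM 1: *Let the OCI problem be solvable, with arbitrary real coefficients, and let the derived game be regular. Whichever optimal shadow prices the sectors report, the above procedure sends down only feasible central programs and reaches exact termination in at most*

$$(1.9)\qquad 1200\,(d+3)\sum_{i=1}^np_i^3$$

*phases. Optimal sector programs under the final allocation $\hat u$ form an optimal OCI program, and $v$ is an optimal sector strategy. If the optimal sector strategy is unique, the components $y_i$ of $v$ all equal the optimal OCI shadow prices of the common constraints.*

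### 1.4. *Supplementary comments*

(1) *Regularity cannot simply be dropped.* Let $m=1$ and $b=0$. Let one sector have $\varphi_1(u_1)=\min(u_1,R)$ for $u_1\geqslant0$, and let a second supply the resource freely and without limit. Suppose that a deterministic procedure stops within a number of phases independent of $R$. Answer each of its proposals to the first sector with the function $u_1$. Then choose $R$ above all its proposals and its final allocation. The reports were correct, but the final allocation is not optimal.

(2) *A common price system can be found without uniqueness*, provided that the centre knows the polyhedra $\mathscr E_i$ of evaluable allocations and $\mathscr U$ consists of all evaluable central programs. Write $v(u)=\sum \pi_i(u_i)$. Let $y^*$ be an optimal multiplier of the equation $\sum u_i=b$ in the maximization of $v$ over $\mathscr U$. Then

$$y^{*\prime}b+\sum_i\max_{u_i\in\mathscr E_i}\bigl(\pi_i(u_i)-y^{*\prime}u_i\bigr)=\Phi .$$

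Increasing an allocation keeps it evaluable, and $\pi_i$ is nondecreasing. So $y^*\geqslant0$. If $x_i\geqslant0$ satisfies the special constraints, then $A_ix_i\in\mathscr E_i$ and $c_i'x_i\leqslant\pi_i(A_ix_i)$. The Lagrangian bound for (1.1) at $y^*$ is therefore at most $\Phi$. Thus $y^*$ is an optimal system of shadow prices for the common constraints.

(3) *The theorem counts phases only.* Our bound on the size of a committee is exponential in $p^3$, and we place no limit on the centre's computation or memory. The result is not a strongly polynomial algorithm for linear programming. For data with few digits, or for moderate accuracy, the cutting-plane bounds cited above can be smaller than (1.9).

## 2. A CONCRETE MODEL: TWO SECTORS AND ONE RESOURCE

### 2.1. *Description of the model*

We first describe convex functions of one variable whose minimizers are slow to find. Section 2.2 will show that they arise from very small sectors.

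A *ladder with $N$ digits* assigns to each $\sigma\in\{0,1\}^N$ nested closed intervals

$$[-\tfrac12,\tfrac12]\supset I_1(\sigma)\supset\ldots\supset I_J(\sigma).$$

The interval $I_j$ has midpoint $z_j(\sigma)$, radius $r_j>0$ and a *weight* $k_j$. Radii and weights do not depend on $\sigma$, and we require $k_1\geqslant1$ and $k_{j+1}\geqslant2k_j$.

Write $3I$ for the interval with the same midpoint as $I$ and three times its radius. We also require that each $l\leqslant N$ has a level $j_l$ with two properties:

(i) The intervals $I_1,\ldots,I_{j_l}$ depend only on $\sigma_1,\ldots,\sigma_l$.

(ii) For fixed $\sigma_1,\ldots,\sigma_{l-1}$, the two values of $\sigma_l$ give disjoint intervals $3I_{j_l}$.

Define

$$(2.1)\qquad f_\sigma(t)=\max_j\ \operatorname{dist}(t,I_j(\sigma))/k_j .$$

This function is convex, has Lipschitz constant at most 1, and vanishes exactly on $I_J$.

There is one unit of a common resource. For nonnegative allocations the two sector optima will be

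$$(2.2)\qquad \varphi_1(u_1)=u_1-f_\sigma(u_1-\tfrac12),\qquad\varphi_2(u_2)=u_2 ,$$

and negative allocations will not be evaluable. Thus $\mathscr U=\{u\geqslant0:u_1+u_2=1\}$. This set is bounded, so the game is regular. A central program is optimal exactly when $u_1-\frac12\in I_J(\sigma)$. Each sector reports the right derivative of its optimum, which by duality is an optimal shadow price.

LEMMA 3: *Let $\sigma$ be uniformly distributed. A procedure, possibly randomized, that uses at most $N/4-1$ phases names an optimal central program with probability at most $\frac12$.*

PROOF: If $t\notin3I_j$, then $\operatorname{dist}(t,I_j)>2r_j$. For every later level $j'$,

$$\operatorname{dist}(t,I_{j'})\leqslant\operatorname{dist}(t,I_j)+2r_j<2\operatorname{dist}(t,I_j).$$

Since $k_{j'}\geqslant2k_j$, the function $f_\sigma$ is positive near $t$ and is determined there by $I_1,\ldots,I_j$.

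Count the final program as one more proposal. At each proposal $t=u_1-\frac12$, expose further digits of $\sigma$ in order. Stop after digit $l$ if $t\notin3I_{j_l}$, or when no digits remain. By (i) and the preceding paragraph, the reports are determined by the exposed digits. The unexposed digits therefore remain independent and uniform.

By (ii), each exposure stops the process with conditional probability at least $\frac12$. So a proposal exposes at most two digits on average, and all proposals together expose at most $N/2$ on average. A proposal can be optimal only if all $N$ digits have been exposed. By Markov's inequality this has probability at most $\frac12$. ∎

### 2.2. *The compression of $q^3$ digits into a sector of size proportional to $q$*

For a ladder put

$$e_j(\sigma)=z_j(\sigma)-z_J(\sigma)+r_j,\qquad \gamma_\sigma(s)=\min_j\bigl(e_j(\sigma)+k_js\bigr)\quad(s\geqslant0).$$

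Thus $e_j$ is the right end of $I_j$, measured from the last midpoint, and $r_J\leqslant e_j\leqslant1$.

We say that polytopes $\mathscr Q_\sigma$, with affine functions $e_\sigma$ and $k$, *carry* the ladder if every pair $(e_j(\sigma),k_j)$ is a value of $(e_\sigma,k)$ on $\mathscr Q_\sigma$ and

$$(2.3)\qquad \min_{\mathscr Q_\sigma}(e_\sigma+sk)=\gamma_\sigma(s)\qquad\text{for all }s\geqslant0 .$$

Fix $q\geqslant1$. We first carry $q$ digits with $O(q)$ variables and constraints. We then multiply the number of digits by $q$ twice, each time adding only $O(q)$ variables and constraints.

**The basic ladder.** Take $N=J=q$, $j_l=l$, and

$$z_j=\sum_{l\leqslant j}8^{-l}\sigma_l,\qquad r_j=8^{-j}/7,\qquad k_j=2^j .$$

The intervals are nested because $8^{-j-1}+r_{j+1}=r_j$. Property (ii) holds because $6r_j<8^{-j}$.

Let $\mathscr G$ be the polytope defined by $x_0=y_0=0$ and the following constraints for $l=1,\ldots,q$:

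$$(2.4)\qquad \begin{gathered}0\leqslant\beta_l\leqslant1,\qquad 0\leqslant\rho_l\leqslant1,\qquad \rho_l\geqslant x_{l-1}-\tfrac13(1-\beta_l),\\ 4x_l=\beta_l+x_{l-1},\qquad 16y_l=\beta_l+2\rho_l+y_{l-1};\end{gathered}$$

$$(2.5)\qquad \eta_l\geqslant0,\qquad\sum_j\eta_j=1,\qquad 0\leqslant\tau_l\leqslant\beta_l,\qquad 0\leqslant\sum_{j<l}\eta_j-\tau_l\leqslant1-\beta_l .$$

Averaging the two lower bounds on $\rho_l$, with weights $1-\beta_l$ and $\beta_l$, gives $\rho_l\geqslant\beta_lx_{l-1}-\frac13\beta_l(1-\beta_l)$. Hence

$$16(y_l-x_l^2)\geqslant\tfrac13\beta_l(1-\beta_l)+(y_{l-1}-x_{l-1}^2).$$

So $y_q=x_q^2$ forces every $\beta_l$ to be 0 or 1. The $\beta_l$ are then the digits of $x_q$ in base 4.

Put $\chi_\sigma=\sum_l4^{l-q-1}\sigma_l$, and let $\mathscr Q_\sigma$ be the section of $\mathscr G$ by the two equations

$$(2.6)\qquad x_q=\chi_\sigma,\qquad y_q=\chi_\sigma^2 .$$

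On this section $\beta=\sigma$. Conversely, $\beta=\sigma$ and $\rho_l=\beta_lx_{l-1}$ satisfy (2.4) and (2.6), since $0\leqslant x_l\leqslant\frac13$.

With $\beta=\sigma$, condition (2.5) leaves the probability vector $\eta$ free and forces $\tau_l=\sigma_l\sum_{j<l}\eta_j$. Put

$$e=\sum_jr_j\eta_j-\sum_l8^{-l}\tau_l,\qquad k=\sum_jk_j\eta_j .$$

Then $(e,k)=\sum_j\eta_j(e_j(\sigma),k_j)$ on $\mathscr Q_\sigma$, so the basic ladder is carried. Changing the sign of the second sum in $e$ carries its mirror image about 0. Note that $\sigma$ enters only through the right-hand sides of (2.6).

**The $q$-fold ladder.** Take any ladder, and write $r=r_J$ and $K=k_J$. Let $\varepsilon>0$ be small. For a string $\sigma=(\sigma^0,\ldots,\sigma^{q-1})$ of $qN$ digits, put

$$o_0=0,\qquad o_{a+1}=o_a+\varepsilon^az_J(\sigma^a).$$

For $0\leqslant a<q$, *block* $a$ consists of the intervals $o_a+\varepsilon^aI_j(\sigma^a)$, with weights $\varepsilon^{-a}k_j$. For $0\leqslant a\leqslant q$, *spacer* $a$ is the interval with midpoint $o_a$, radius $\varepsilon^a$ and weight $2K\varepsilon^{1-a}$. Arrange them in the order spacer 0, block 0, spacer 1, …, block $q-1$, spacer $q$.

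If $\varepsilon\leqslant\min(r,1/(4K))$, these intervals are nested and their weights at least double at each level. Properties (i) and (ii) are inherited. Nesting also gives

$$(2.7)\qquad |o_l-o_a|\leqslant\varepsilon^a/2\qquad(l\geqslant a).$$

After halving all coordinates and dividing all weights by $2K\varepsilon$, we have a ladder with $qN$ digits. This rescaling does not affect the property of being carried, so we omit it in the next lemma.

Suppose that the given ladder is carried, with functions $e_\sigma$ and $k$, by sections

$$(2.8)\qquad \mathscr Q_\sigma=\{g\in\mathscr G:E_\sigma(g)=0\}.$$

Here $\mathscr G$ is a fixed polytope and $E_\sigma$ is affine with two components. Let $\Gamma\geqslant1$ be an integer bounding $|e_\sigma|$, $|k|$ and the maximum norm $\|E_\sigma\|$ on $\mathscr G$, for all $\sigma$.

All $q$ blocks will share one copy of $\mathscr G$. Introduce variables $\lambda_a\geqslant0$, $\xi_a$, $\zeta_a$ for each block and $\mu_a\geqslant0$ for each spacer. Write $\lambda=\sum\lambda_a$ and $\omega_a=\lambda-\lambda_a$. For $g\in\lambda\mathscr G$, we read an affine function $F$ as $\lambda F(g/\lambda)$, which extends to a linear function of $(g,\lambda)$. Impose the following constraints, for $0\leqslant a<q$:

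$$(2.9)\qquad \lambda+\sum_l\mu_l=1,\qquad g\in\lambda\mathscr G,\qquad r\lambda_a\leqslant\xi_a\leqslant\Gamma\lambda_a,\qquad\lambda_a\leqslant\zeta_a\leqslant\Gamma\lambda_a,$$

$$(2.10)\qquad \xi_a\geqslant e_{\sigma^a}(g)-\Gamma\omega_a,\qquad\zeta_a\geqslant k(g)-\Gamma\omega_a,$$

$$(2.11)\qquad \|E_{\sigma^a}(g)\|\leqslant\Gamma\omega_a .$$

On this polytope define

$$\bar e=\sum_{a<q}(o_{a+1}\lambda_a+\varepsilon^a\xi_a)+\sum_{a\leqslant q}(o_a+\varepsilon^a)\mu_a-o_q,\qquad \bar k=\sum_{a<q}\varepsilon^{-a}\zeta_a+\sum_{a\leqslant q}2K\varepsilon^{1-a}\mu_a .$$

LEMMA 4: *For all sufficiently small $\varepsilon$, the polytopes (2.9)–(2.11), with $\bar e$ and $\bar k$, carry the $q$-fold ladder. If $E_\sigma=E-\vartheta_\sigma$ with $E$ fixed and $\vartheta_\sigma\in[0,1]^2$, then (2.11) may be replaced by the two equations*

$$(2.12)\qquad E(g)=\sum_a\lambda_a\vartheta_{\sigma^a}.$$

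PROOF: (1) *Every level is attained.* For spacer $a$, take $\mu_a=1$ and all other variables zero. For level $j$ of block $a$, take $\lambda_a=1$, $\xi_a=e_j(\sigma^a)$ and $\zeta_a=k_j$. Take for $g$ a point of $\mathscr Q_{\sigma^a}$ with these values, and set the remaining variables to zero.

In the special case these points also satisfy (2.12), and (2.12) implies (2.11). It therefore suffices to prove the first assertion.

Let $\bar\gamma(S)$ be the function $\gamma$ of the $q$-fold ladder, and let $M(S)$ be the minimum of $\bar e+S\bar k$ on the polytope. Then $M$ is concave, and $M\leqslant\bar\gamma$ by what we have just seen. We must show that $M\geqslant\bar\gamma$.

(2) *Sharing causes a bounded error.* Hoffman's theorem **[11]** bounds the distance from a point to the solution set of a consistent linear system by a constant times the largest violation. Applied to (2.8), it gives a constant $H_0$ such that

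$$e_{\sigma^a}(g)+sk(g)\geqslant\lambda\gamma_{\sigma^a}(s)-H_0\|E_{\sigma^a}(g)\|\qquad(g\in\lambda\mathscr G,\ 0\leqslant s\leqslant3).$$

There are finitely many strings, so one $H_0$ serves for all. By (2.10) and (2.11), and since $\gamma_{\sigma^a}\geqslant0$,

$$(2.13)\qquad \xi_a+s\zeta_a\geqslant\lambda_a\gamma_{\sigma^a}(s)-H\omega_a,\qquad H=\Gamma(H_0+4).$$

The constant $H$ does not depend on $\varepsilon$.

(3) *Equality holds on the range of each block.* Put $s_0=r/(4K)$. Fix a block $a$, and let $S=\varepsilon^{2a}s$ with $s_0\leqslant s\leqslant3$. Consider the normalized objective

$$\varepsilon^{-a}(\bar e+S\bar k+o_q-o_{a+1}).$$

Using $\lambda+\sum\mu_l=1$, split it into one term for each block and each spacer. By (2.7) and (2.9), these terms are as follows.

| Source | Term |
|---|---|
| block $a$ | $\xi_a+s\zeta_a$ |
| block $l<a$ | at least $\lambda_l\,r/(2\varepsilon)$ |
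| block $l>a$ | at least $\lambda_l(s_0/\varepsilon-1)$ |
| spacer $a$ | $\mu_a(1-z_J(\sigma^a)+2K\varepsilon s)$ |
| spacer $a+1$ | $\mu_{a+1}(\varepsilon+2Ks)$ |
| spacer $l<a$ | at least $\mu_l/(2\varepsilon)$ |
| spacer $l>a+1$ | at least $\mu_l(s_0/\varepsilon-1)$ |

We have $\gamma_{\sigma^a}(s)\leqslant1+3K$. For small $\varepsilon$, the term of each block $l\neq a$ is therefore at least $\lambda_l(H+\gamma_{\sigma^a}(s))$. By (2.13), the blocks together contribute at least $\lambda\gamma_{\sigma^a}(s)$.

The objective is thus at least a convex combination of the values at the spacers and at the best level of block $a$. Hence $M(S)=\bar\gamma(S)$ for $s_0\varepsilon^{2a}\leqslant S\leqslant3\varepsilon^{2a}$.

(4) *Equality holds elsewhere.* Let

$$L_a(S)=o_a+\varepsilon^a-o_q+2K\varepsilon^{1-a}S$$

be the line of spacer $a$, so that $L_a\geqslant\bar\gamma$. We identify the best level at the two ends of the range of block $a$. For small $\varepsilon$, the table shows that only block $a$ and its two adjacent spacers compete.

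At $s=s_0$, spacer $a+1$ has normalized value $\varepsilon+r/2\leqslant r$. The levels of block $a$ have values at least $r$, and spacer $a$ has value at least $\frac12\geqslant r$. At $s=3$, spacer $a$ has value at most 2, while its competitors have values at least 3. Consequently

$$M(s_0\varepsilon^{2a})=L_{a+1}(s_0\varepsilon^{2a}),\qquad M(3\varepsilon^{2a})=L_a(3\varepsilon^{2a}).$$

So $M$ agrees with $L_{a+1}$ at both ends of the gap between the ranges of blocks $a+1$ and $a$. By concavity, $M\geqslant L_{a+1}\geqslant\bar\gamma$ throughout the gap.

By nesting and $\xi_a\geqslant r\lambda_a$, we have $M(0)\geqslant\varepsilon^q=L_q(0)$. The same argument therefore covers the values of $S$ below the range of the last block. Finally, $\bar k\geqslant2K\varepsilon$ on the polytope. For $S\geqslant3$ this gives

$$M(S)\geqslant M(3)+2K\varepsilon(S-3)=L_0(S)\geqslant\bar\gamma(S).\qquad ∎$$

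**The sector.** Apply Lemma 4 to the basic ladder, using (2.12). The function $e$ of the basic ladder does not depend on $\sigma$, so neither does the polytope defined by (2.9) and (2.10). The resulting ladder of $q^2$ digits is thus again carried by sections of a fixed polytope by two equations, as (2.8) requires.

Apply the lemma a second time, now using (2.11). We obtain a ladder of $q^3$ digits, carried with $O(q)$ variables and constraints. The construction commutes with reflection. Choosing each $\varepsilon$ rational and small enough for both orientations, we carry the mirror image as well.

Let $\gamma_\sigma^+$ and $\gamma_\sigma^-$ be the functions of the final ladder and its mirror image. By (2.1), for $s\geqslant0$,

$$(2.14)\qquad f_\sigma(t)\leqslant s\quad\text{if and only if}\quad t-z_J\leqslant\gamma^+_\sigma(s)\ \text{ and }\ z_J-t\leqslant\gamma^-_\sigma(s).$$

Write the first carrying polytope as $\{g:Bg\geqslant h\}$, and its functions as $e_0+\hat e'g$ and $k_0+\hat k'g$. By (2.3) and duality, the first inequality on the right of (2.14) holds exactly when some $w\geqslant0$ satisfies

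$$B'w=\hat e+s\hat k,\qquad h'w+e_0+sk_0\geqslant t-z_J .$$

These are $O(q)$ linear constraints in the $O(q)$ variables $(t,s,w)$. The second inequality is treated in the same way.

Take both systems as the special constraints of sector 1, with $t=x-\frac12$. Here $x\geqslant0$ is an activity that uses $x$ units of the common resource, and the sector maximizes $x-s$. The function $x-f_\sigma(x-\frac12)$ is nondecreasing, so the sector optimum is that of (2.2). Sector 2 has a single activity. Together with Lemma 3, this proves the following.

THEOREM 2: *There is an absolute constant $C$ with the following property. For every $q\geqslant1$ there is a finite family of solvable, regular two-level problems with rational data, two sectors of size at most $Cq$, one common constraint, and the same set $\mathscr U$, together with a rule by which the sectors choose their reports. Every procedure that sees only the reports of Section 1.1 and uses at most $q^3/4-1$ phases fails, on some member of the family, to name an optimal central program with probability at least $\frac12$. This holds even if the procedure is randomized and knows the family.*

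Theorems 1 and 2 together show that, for regular problems with one common constraint and two sectors of size at most $p$, the worst-case number of phases needed for an exact solution is of order $p^3$.

### 2.3. *On the interpretation of the model*

(1) A sector of size $p$ has only about $p^2$ coefficients, and one might expect that about as many reports would suffice. But a report does not say which basis produced it, and the number of bases is exponential in $p$. This accounts for the additional factor $p$ in Lemma 2. The model shows that the factor is real.

(2) Theorem 2 concerns reports that contain the sector optimum and the prices of the allocated resources, as in the planning model of **[13**, Section 2.2**]**. It makes no assertion about sectors that also disclose their activity levels or the prices of their special constraints. Theorem 1 needs no such disclosure.

(3) The coefficients of the model span a great many orders of magnitude. The lower bound measures the cost of exactness when nothing is assumed about the data. It does not prevent a good approximate plan from being found quickly.

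## CONCLUSION

Under the assumptions of Kornai and Lipták, an exchange of quantities and shadow prices can be ended exactly after a number of phases polynomial in the dimensions of the problem alone. Two questions remain open.

(1) We have shown that the cube in (1.9) is necessary. We do not know whether the factor $d+3$ or the summation over sectors is necessary.

(2) The committees used here may be exponentially large. We do not know whether a polynomial number of phases, independent of the data, can be achieved by a centre that solves only polynomially many linear programs of polynomial size.
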